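# Queries Across Variable Orders: Dichotomies for OBDDs and d-DNNFs, with Tensor Trains Strictly Between Them under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge compilation map compares representations on a short list of operations. On that list, tensor trains are as tractable as ordered binary decision diagrams (OBDDs). In this study, we consider an infinite family of queries. For a fixed finite relation $R$, the query asks whether the values of $k$ compiled functions, each with its own variable order, satisfy $R$ on every assignment. We classify all these queries for two standard languages. On OBDDs, the query is in P if $R$ is *cube-closed* and is coNP-complete otherwise. On d-DNNFs, it is in coRP if $R$ is defined by an equation over an abelian group and is coNP-complete otherwise. Assuming the exponential time hypothesis (ETH), tensor trains lie strictly between the two. In particular, one query with three variable orders is in P on OBDDs but, under ETH, cannot be answered in time $N^{o(\sqrt{\log N})}$ on tensor trains of size $N$.

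## 1 Introduction

Knowledge compilation converts a Boolean function into a representation on which queries can be answered quickly. Standard targets include *OBDDs* (Bryant 1986) and *deterministic Decomposable Negation Normal Form (d-DNNF)* (Darwiche 2001). The knowledge compilation map (Darwiche and Marquis 2002) records which operations each target supports in polynomial time (polytime). More succinct languages usually support fewer operations.

Tensor trains appear to be an exception. Onaka et al. (2025) showed that they are exponentially more succinct than OBDDs and still support every polytime OBDD operation in the map. This raises the question of whether their succinctness has any cost in tractability.

A finite list of operations cannot settle this question, so we consider the validity of *every* fixed Boolean combination of compiled functions. When all the functions share a variable order, every such query is easy on both OBDDs and tensor trains. However, independently compiled functions usually have different orders, and a common order may be exponentially more expensive. Across two orders, equivalence of OBDDs is in P, whereas entailment is coNP-complete (Fortune, Hopcroft, and Schmidt 1978). To our knowledge, the general boundary between easy and hard queries has not been determined, even for OBDDs.

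Our contribution is threefold.

1. We determine this boundary for OBDDs, for every fixed number of variable orders. A finite condition on the relation, which we call cube closure, separates the queries in P from the coNP-complete ones.
2. We determine the boundary for d-DNNFs. Equations over abelian groups can be tested in randomized polytime, and every other query in the family is coNP-complete.
3. We show that, under ETH, tensor trains follow neither boundary. They can verify multiplication in any fixed nonabelian group of prime-power order in polytime, which is coNP-complete on d-DNNFs. However, an explicit query with three orders is in P on OBDDs and, under ETH, is not in P on tensor trains.

For tensor trains, our classification is complete for two orders and for symmetric Boolean connectives. It remains open in general.

## 2 Related Works

Equivalence across different orders was studied by Fortune, Hopcroft, and Schmidt (1978) and by Savický and Wegener (1997). Gurjar et al. (2015) gave a polytime identity test for a sum of constantly many read-once oblivious arithmetic branching programs. Their result covers linear equations over a field among tensor trains with different orders. Our algorithms follow their strategy of treating one order at a time. The new step is to surround the least counterexample with a grid of smaller assignments, which allows us to handle nonlinear relations.

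Randomized equivalence tests are known for free BDDs (Blum, Chandra, and Wegman 1980) and d-DNNFs (Darwiche and Huang 2002). The easy side of our d-DNNF dichotomy is a routine extension of these tests. Our contribution there is the hardness of every remaining query. Arenas et al. (2026) used identity testing to rule out polytime negation of d-DNNFs unless NP = RP, and also proved an unconditional exponential lower bound for negation.

Recently, de Colnet and Szeider (2026) gave a canonical tree-shaped generalization of Boolean tensor trains, with an output-polynomial algorithm for changing the tree. Berkholz, Mengel, and Wilhelm (2023) proved dichotomies for the compiled size of constraint languages. Our dichotomies concern queries on functions that are already compiled.

Several ingredients come from other areas:

- Our linear relations correspond to the balanced relations of constraint sparsification (Chen, Jansen, and Pieterse 2020).
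- For three inputs, cube closure is a form of the quadrangle condition for Latin squares (see Gowers and Long 2020).
- Functions whose proper subfamilies can be compiled together appear in probabilistic databases (Jha and Suciu 2013). So does the use of perfect matchings of a cube to build d-DNNFs (Monet 2020).
- The gadget in our separation amounts to an edge coloring of a large grid in which no rectangle has both pairs of opposite sides equally colored. Conlon et al. (2015) first obtained such grids of superpolynomial size, in connection with Shelah's cube lemma. We use a different construction that small tensor trains can evaluate.

## 3 Preliminaries

All functions are defined on assignments to Boolean variables $x_1,\dots,x_n$. We write $[P]$ for the $0/1$ indicator of a condition $P$ and $\mathbf 1$ for the all-one vector.

**OBDD:** An OBDD is a decision diagram that tests variables in a fixed order. At polynomial cost, we assume that every path tests every variable. Its *width* is the largest number of nodes testing one variable. We describe an OBDD of width $w$ by a procedure that reads the variables once and has at most $w$ memory states at each step.

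**Tensor train:** A tensor train (TT) following the order $x_{\pi(1)}<\dots<x_{\pi(n)}$ represents a Boolean function as a matrix product
$$f(x)=\mathcal A_1(x_{\pi(1)})\cdots\mathcal A_n(x_{\pi(n)})\in\{0,1\}.$$
The matrices, called *cores*, have entries in $\{-1,0,1\}$, and the *size* is the total number of entries. Skipped variables are filled with identity matrices. An OBDD can be converted in polytime into a TT with the same order and $0/1$ cores (Onaka et al. 2025). TTs with a common order are added by concatenating their first and last cores and placing the others block-diagonally.

**d-DNNF:** A d-DNNF is an $\wedge,\vee$ circuit over literals and constants. The children of each $\wedge$-gate use disjoint variables, and the children of each $\vee$-gate have disjoint sets of models. An OBDD can be converted into a d-DNNF in polytime.

**Queries:** A function $f$ with values in a fixed finite set is given by one representation of $[f=d]$ for each value $d$. For OBDDs and TTs, these representations share a variable order, which we call the order of $f$.

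**Definition 1.** Fix finite sets $D_1,\dots,D_k$ and a relation $R\subseteq D_1\times\dots\times D_k$. The query $\mathrm{VA}_R$ takes functions $f_j:\{0,1\}^n\to D_j$ for $1\le j\le k$, whose orders may differ. It asks whether
$$(f_1(x),\dots,f_k(x))\in R\quad\text{for every }x.$$
An assignment violating this condition is a *counterexample*.

For $k=2$ and $D_1=D_2=\{0,1\}$, the relations $=$ and $\le$ give equivalence and entailment. More generally, take $D_j=\{0,1\}^{b_j}$. On OBDDs and TTs, $\mathrm{VA}_R$ is then the validity of an arbitrary fixed Boolean combination of functions that fall into $k$ groups, each with a common order. This holds because both languages support negation and bounded conjunction within one order.

**ETH:** We use the following consequence of ETH: satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo, Paturi, and Zane 2001).

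## 4 Main Results

We first introduce the two conditions that govern tractability.

**Definition 2.** A *cube* is a map $c:\{0,1\}^k\to D_1\times\dots\times D_k$ such that, for every $j$, the coordinate $c(u)_j$ does not depend on $u_j$. A relation $R$ is *cube-closed* if every cube with $c(u)\in R$ for all $u\ne\mathbf 1$ also has $c(\mathbf 1)\in R$.

**Definition 3.** A relation $R$ is *linear* if there are an abelian group $Q$ and maps $\varphi_j:D_j\to Q$ such that
$$R=\{d:\varphi_1(d_1)+\dots+\varphi_k(d_k)=0\}.$$

Every linear relation is cube-closed, because $\sum_u(-1)^{|u|}\varphi_j(c(u)_j)=0$ for each $j$. The relation $\le$ is not cube-closed, as the cube $c(u)=(u_2,1-u_1)$ shows. Both conditions are decidable, the first by enumerating cubes and the second by Lemma 1 below.

**Theorem 1.** On OBDDs, $\mathrm{VA}_R$ is in P if $R$ is cube-closed and is coNP-complete otherwise.

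**Theorem 2.** On d-DNNFs, $\mathrm{VA}_R$ is in coRP if $R$ is linear and is coNP-complete otherwise.

Next, we turn to tensor trains. For a finite group $G$, let $R_G=\{(g_1,g_2,g_3):g_1g_2g_3=1\}$.

**Theorem 3.** On TTs, the following statements hold.

1. If $R$ is not cube-closed, then $\mathrm{VA}_R$ is coNP-complete.
2. If $R$ is linear, then $\mathrm{VA}_R$ is in P.
3. If $G$ has prime-power order, then $\mathrm{VA}_{R_G}$ is in P. When $G$ is nonabelian, $R_G$ is not linear.

To separate TTs from OBDDs, let
$$H=\{(a,b)\in\{0,1,2\}^2:a+b\ne2\}.$$
Viewed as a bipartite graph, $H$ is a hexagon. Put $D_1=D_2=\{0,1,2\}\times\{0,1\}$ and $D_3=H$, and define a relation with eleven tuples:
$$R_{\rm hex}=\bigl\{((a,z),(b,z),(a,b)):\ (a,b)\in H,\ z\in\{0,1\},\ (a,b,z)\ne(0,0,0)\bigr\}.$$

**Theorem 4.** $\mathrm{VA}_{R_{\rm hex}}$ is in P on OBDDs. Assuming ETH, it cannot be answered in time $N^{o(\sqrt{\log N})}$ on TTs of total size $N$, even if all cores have entries in $\{0,1\}$.

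Table 1 summarizes these results. Under ETH, the set of relations with a polytime query grows strictly from d-DNNFs to TTs, and again from TTs to OBDDs.

| Relation $R$ | OBDD | TT | d-DNNF |
|---|---|---|---|
| Linear | P | P | coRP |
| $R_G$, with $G$ nonabelian of prime-power order | P | P | coNP-complete |
| $R_{\rm hex}$ | P | not in P under ETH | coNP-complete |
| Other cube-closed, nonlinear relations | P | not classified | coNP-complete |
| Not cube-closed | coNP-complete | coNP-complete | coNP-complete |

*Table 1: Complexity of $\mathrm{VA}_R$.*

The next proposition shows that three orders are necessary for the separation. Its proof is in the Appendix.

**Proposition 1.** Suppose that $k\le2$, or that $R\subseteq\{0,1\}^k$ is invariant under permuting coordinates. Then $R$ is cube-closed if and only if it is linear. Hence, Theorem 3 classifies all such relations for TTs.

## 5 Proofs

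### 5.1 High-Level Ideas

All our deterministic algorithms evaluate the inputs on a polynomial-size test set. If the least counterexample is outside this set, it is the corner of a $k$-dimensional grid whose other points are smaller. Those points therefore satisfy $R$. For OBDDs, the values on the grid form a cube, so cube closure gives a contradiction. For TTs, the grid is larger, and $f_j$ satisfies only a linear dependency in direction $j$.

Our coNP-hardness proofs use hidden bits $h_1,\dots,h_K$. It is NP-hard to decide whether all of them can equal $1$, but a small OBDD computes any $K-1$ of them. An OBDD can thus compute any function that ignores one fixed hidden bit. A d-DNNF can ignore a different bit at different points, following any perfect matching of $\{0,1\}^K$.

A TT has an intermediate ability. It can apply a partial test to the bit that it cannot compute, even when the choice of test depends on variables read later. Two such tests turn a square face of the cube into a hexagon.

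### 5.2 Common Lemmas

For a tuple $d$, let $e(d)\in\mathbb Z^{D_1}\oplus\dots\oplus\mathbb Z^{D_k}$ be the concatenation of the unit vectors of $d_1,\dots,d_k$. Let $L_R$ be the integer span of $\{e(d):d\in R\}$.

**Lemma 1.** $R$ is linear if and only if $e(d)\in L_R$ implies $d\in R$. In that case, the group $Q$ can be chosen finite.

*Proof.* The maps $\varphi_j$ of a linear relation extend to a homomorphism that sends $e(d)$ to $\sum_j\varphi_j(d_j)$. It vanishes on $L_R$, which proves one direction.

Conversely, let $Q_0$ be the quotient by $L_R$, and let $\varphi_j$ send each value to the class of its unit vector. By assumption, these maps define $R$. The group $Q_0$ is finitely generated, and only finitely many sums $\sum_j\varphi_j(d_j)$ occur. Thus, the nonzero sums remain nonzero in the finite group $Q_0/qQ_0$ for a suitable integer $q\ge2$. ∎

**Hidden bits:** We use the standard encoding of a 3-CNF formula $\Phi$ with $M$ clauses. A *block* $w\in\{0,1\}^m$, where $m\ge3M$, has one position for each literal occurrence. That position holds a value for the underlying variable, and any remaining positions are padding. Let $\mathrm{Cl}(w)=1$ if every clause has a true occurrence. Let $\mathrm{Con}(w)=1$ if all occurrences of each variable have the same value. Then $\Phi$ is satisfiable if and only if some block satisfies both conditions.

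The function $\mathrm{Cl}$ has constant OBDD width in the *clause-wise* order of the positions. The function $\mathrm{Con}$ has constant width in the *variable-wise* order, which groups the occurrences of each variable. To read several blocks *together* in one of these orders, we read their first positions, then their second positions, and so on.

**Lemma 2.** Fix $K\ge2$. For every $\Phi$, there are Boolean functions $h=(h_1,\dots,h_K)$ and orders $<_1,\dots,<_K$ with the following properties.

1. Some assignment $x$ has $h(x)=\mathbf 1$ if and only if $\Phi$ is satisfiable.
2. Every Boolean function of $(h_i)_{i\ne j}$ has an OBDD following $<_j$ that can be constructed from $\Phi$ in polytime.

*Proof.* Take blocks $w^1,\dots,w^{K-1}$ and put
$$h_1=\mathrm{Cl}(w^1),\qquad h_i=[w^{i-1}=w^i]\quad(1<i<K),\qquad h_K=\mathrm{Con}(w^{K-1}).$$
The first property is immediate. The order $<_j$ reads $w^1,\dots,w^{j-1}$ together clause-wise, and then $w^j,\dots,w^{K-1}$ together variable-wise. In this order, all $h_i$ with $i\ne j$ are computed simultaneously with a constant number of states. ∎

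**Test sets:** We compare assignments $a$ to a variable set $I$ by the number $\sum_{x_i\in I}2^i a(x_i)$.

A *grid below* an assignment $x$ consists of disjoint variable sets $I_1,\dots,I_k$ and sets $A_j$ of assignments to $I_j$, where $a_j=x|_{I_j}$ is the largest element of $A_j$. We regard the points of $\Gamma=A_1\times\dots\times A_k$ as full assignments by setting all other variables as in $x$. Then $x=(a_1,\dots,a_k)$, and every other point of $\Gamma$ is smaller than $x$.

A *$j$-section* of a function on $\Gamma$ is a function on $A_j$ obtained by fixing the other coordinates. For a modulus $q$, let $U_j$ be the $\mathbb Z_q$-span of the $j$-sections of the indicators $[f_j=d]$. Let $U_j^t$ be the span of pointwise products of $t$ elements of $U_j$. The indicators sum to $1$, so $1\in U_j$ and $U_j^1\subseteq U_j^2\subseteq\cdots$.

**Lemma 3.** Fix $q\ge2$ and $t\ge1$. Given $f_1,\dots,f_k$, we can compute in polytime a set $W$ of assignments such that every $x\notin W$ has a grid below it with the following property for every $j$.

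1. For OBDD inputs, $|A_j|=2$ and every $j$-section of $f_j$ is constant.
2. For TT inputs, there is a map $\lambda_j:A_j\to\mathbb Z_q$ with $\lambda_j(a_j)=1$ and
$$\sum_{a\in A_j}\lambda_j(a)g(a)=0\qquad\text{for all }g\in U_j^t .$$

*Proof.* We describe a recursive procedure with $k$ stages. A call at stage $j$ receives $(I_i,A_i,a_i)$ for $i<j$. Let $C=A_1\times\dots\times A_{j-1}$, and list the remaining variables as $y_1,\dots,y_m$ in the order of $f_j$.

Let $a$ be an assignment to $y_1,\dots,y_\ell$. Together with any $c\in C$, it assigns every variable up to $y_\ell$ in the order of $f_j$. We define its *signature* $\sigma(a)$ as follows.

- For OBDDs, record the node reached just after $y_\ell$ in the diagram of $[f_j=d]$, for every $(c,d)\in C\times D_j$. Let $\sigma(a)$ be the unit vector indexed by this tuple of nodes.
- For TTs, multiply the cores of $[f_j=d]$ up to $y_\ell$ modulo $q$, for every $(c,d)\in C\times D_j$. Concatenate the resulting row vectors into $v(a)$, and put $\sigma(a)=v(a)^{\otimes t}$.

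Let $P_0$ contain only the empty assignment. For $\ell=1,\dots,m$, scan in increasing order the extensions to $y_\ell$ of the members of $P_{\ell-1}$. Keep an extension $a$ in $P_\ell$ if $\sigma(a)$ is outside the $\mathbb Z_q$-span of the signatures already kept in $P_\ell$. Otherwise, discard $a$ and compute a relation
$$\sigma(a)+\sum_{a'}\lambda_j(a')\sigma(a')=0 \tag{1}$$
over the previously kept assignments $a'$, all of which are smaller than $a$.

For each discarded $a$, put $I_j=\{y_1,\dots,y_\ell\}$, $a_j=a$, and $\lambda_j(a)=1$. Let $A_j$ consist of the assignments with nonzero coefficients in (1). If $j<k$, call stage $j+1$ with these data. At the end of the call, add $(a_1,\dots,a_{j-1},a)$ to $W$ for every $a\in P_m$.

We first bound the running time. Each kept signature at least doubles the number of elements in the span. Hence $|P_\ell|\le\Delta\log_2q$, where $\Delta$ is the length of a signature.

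- For OBDDs of width $w$, the kept signatures are distinct unit vectors. Thus, $|A_j|=2$ and $\Delta\le w^{2^{j-1}|D_j|}$.
- For TTs whose cores have dimensions at most $r$, we have $\Delta\le(r|C||D_j|)^t$ and $|A_j|\le1+\Delta\log_2q$.

By induction on $j$, all these quantities are polynomial. Linear systems modulo $q$ are solvable in polytime, and the recursion has constant depth. The whole procedure therefore runs in polytime.

Now let $x\notin W$, and consider a call at stage $j$ with $a_i=x|_{I_i}$ for all $i<j$. The initial call is one such call. The restriction of $x$ to $y_1,\dots,y_m$ is not in $P_m$, because $x\notin W$. Its shortest prefix that is not kept is therefore scanned and discarded. This gives $(I_j,A_j,a_j)$ with $a_j=x|_{I_j}$. Repeating the argument through stage $k$ yields a grid below $x$.

A $j$-section fixes some $c\in C$ and all variables outside $I_1\cup\dots\cup I_j$. For OBDDs, the two members of $A_j$ reach the same nodes, so the section of $f_j$ is constant. For TTs, a section of $[f_j=d]$ is a linear function of $v(a)$. Hence every member of $U_j^t$ is a linear function of $\sigma(a)$, and (1) gives the claim. ∎

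Our deterministic algorithms accept if and only if $W$ contains no counterexample. If such an algorithm errs, the least counterexample $x$ is outside $W$ and is the only counterexample in its grid. It thus suffices to prove the following implication for the grids of Lemma 3:

> $(\ast)$ If all points of $\Gamma\setminus\{x\}$ satisfy $R$, then so does $x$.

All our queries are in coNP, because all three representations can be evaluated in polytime.

### 5.3 Proof of Theorem 1

Suppose that $R$ is cube-closed. In Lemma 3, identify $A_j$ with $\{0,1\}$ so that $a_j$ corresponds to $1$. The restriction of $(f_1,\dots,f_k)$ to $\Gamma$ is then a cube, and $x$ corresponds to $\mathbf 1$. Thus, $(\ast)$ holds.

Suppose that $R$ is not cube-closed. Then $k\ge2$, and there is a cube $c$ with $c(u)\in R$ exactly when $u\ne\mathbf 1$. Apply Lemma 2 with $K=k$ and put $f_j(x)=c(h(x))_j$. This function does not depend on $h_j$, so its OBDDs following $<_j$ can be constructed in polytime. A counterexample exists if and only if $\Phi$ is satisfiable. ∎

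### 5.4 Proof of Theorem 2

The randomized algorithm for linear relations is given in the Appendix. Here, we prove hardness.

Suppose that $R$ is not linear. By Lemma 1, some $d^*\notin R$ has $e(d^*)\in L_R$. Moving the negative terms to the left gives
$$e(P_1)+\dots+e(P_\ell)=e(N_1)+\dots+e(N_\ell),$$
where $P_1=d^*$ and all other tuples belong to $R$, with repetitions allowed. The two sides have equally many terms because every $e(d)$ has coordinate sum $k$. For each $j$, there is consequently a permutation $\mu_j$ such that $P_i$ and $N_{\mu_j(i)}$ agree in coordinate $j$ for all $i$.

**Lemma 4.** Let $K=2\ell+1$. The vertices of $\{0,1\}^K$ can be labeled by tuples so that the following statements hold.

1. One vertex has label $d^*$, and all others have labels in $R$.
2. For every $j$, the hypercube graph has a perfect matching $\mathcal M_j$ whose edges join labels that agree in coordinate $j$.

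*Proof.* For $v\in\{0,1\}^{2\ell}$, let $v^+$ and $v^-$ be its one-bit extensions of even and odd weight, respectively. If $v'$ equals $v$ or is adjacent to it, then $v^+$ and $(v')^-$ are adjacent. Hence, any permutation $\rho$ of $\{0,1\}^{2\ell}$ that moves each vertex by at most one step gives a perfect matching with edges $\{v^+,\rho(v)^-\}$.

Denote the unit vectors of $\{0,1\}^{2\ell}$ by $b_1,\dots,b_\ell,g_1,\dots,g_\ell$. We assign labels as follows.

- Label $b_i^+$ by $P_i$ and $b_i^-$ by $N_i$.
- If $v=g_i$ or $v=b_{i'}+g_i$ for some $i'$, label both extensions of $v$ by $N_i$.
- Label all remaining vertices by $N_1$.

Only $b_1^+$ has a label outside $R$.

Fix $j$. For every $i$ with $i'=\mu_j(i)\ne i$, let $\rho$ act by
$$b_i\mapsto b_i+g_{i'}\mapsto g_{i'}\mapsto b_{i'}+g_{i'}\mapsto b_{i'},$$
and let it fix every other vertex. These paths have disjoint interiors, since their targets $i'$ are distinct. Each moved $b_i$ starts one path and ends one path. Thus, $\rho$ is a permutation.

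In the resulting matching, $b_i^+$ is joined to a vertex labeled $N_{\mu_j(i)}$. Every other edge joins equal labels. ∎

By translating the hypercube, we may assume that this labeling $c$ has $c(\mathbf 1)=d^*$. Take $h$ from Lemma 2 and put $f_j(x)=c(h(x))_j$. Then $[f_j=d]$ is the disjunction of the functions $[h(x)\in E]$ over the edges $E\in\mathcal M_j$ whose labels have $j$-th coordinate $d$.

Each of these functions ignores one hidden bit, so it has an OBDD constructible in polytime. Their models are disjoint because $\mathcal M_j$ is a matching. The disjunction is therefore a d-DNNF. Again, a counterexample exists if and only if $\Phi$ is satisfiable. ∎

### 5.5 Proof of Theorem 3

The first statement follows from Theorem 1 by converting OBDDs into TTs.

**Linear relations:** By Lemma 1, we may take $Q$ to be a $\mathbb Z_q$-module for some $q\ge2$. Apply Lemma 3 with this $q$ and $t=1$. Put $F=\sum_j\varphi_j(f_j)$. Summing the $j$-th term first in direction $j$ gives
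$$\sum_{(y_1,\dots,y_k)\in\Gamma}\lambda_1(y_1)\cdots\lambda_k(y_k)\,F(y_1,\dots,y_k)=0.$$
If $F$ vanishes on $\Gamma\setminus\{x\}$, the left side equals $F(x)$. This proves $(\ast)$.

**Groups of prime-power order:** Let $|G|=p^e$ with $p$ prime. Apply Lemma 3 with $q=p$ and $t=(2p)^e$.

We say that a function on $\Gamma$ has *$j$-degree at most $d$* if all $j$-sections of the indicators of its values lie in $U_j^d$. In particular, $f_j$ has $j$-degree at most $1$. We use two facts.

- A function of several functions has $j$-degree at most the sum of their $j$-degrees, since its indicators are sums of products of theirs.
- If $g:\Gamma\to\mathbb F_p$ has its $j$-sections in $U_j^d$, then it has $j$-degree at most $(p-1)d$, since $[g=c]=1-(g-c)^{p-1}$.

The following lemma, applied with $G'=G$ and $d=1$, proves $(\ast)$.

**Lemma 5.** Let $G'$ be a group of order $p^i$, and suppose that $d(2p)^i\le t$. For $j=1,2,3$, let $F_j:\Gamma\to G'$ have $j$-degree at most $d$. If $F_1F_2F_3=1$ on $\Gamma\setminus\{x\}$, then the same holds at $x$.

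*Proof.* We use induction on $i$. The case $i=0$ is trivial. Otherwise, $G'$ has a surjective homomorphism $\chi$ onto the additive group $\mathbb F_p$. Put $g_j=\chi\circ F_j$. Its $j$-sections lie in $U_j^d$.

By Lemma 3, the indicator of $a_j$ is outside $U_j^d$. Choose a linear projection $\pi_j$ from $\mathbb F_p^{A_j}$ onto $U_j^d$ that sends this indicator to zero. Let $\pi_j$ act on functions on $\Gamma$ in direction $j$. The three projections commute, and $\pi_jg_j=g_j$.

The sum $g_1+g_2+g_3$ is a multiple of the indicator of $x$. The operator $(1-\pi_1)(1-\pi_2)(1-\pi_3)$ fixes that indicator and annihilates each $g_j$. Therefore, $g_1+g_2+g_3=0$ on all of $\Gamma$. Define
$$u=\pi_2g_1,\qquad v=u-g_1=(1-\pi_2)g_3,\qquad w=u+g_2=v-g_3 .$$
These expressions show that $u$ is fixed by $\pi_1$ and $\pi_2$, that $v$ is fixed by $\pi_1$ and $\pi_3$, and that $w$ is fixed by $\pi_2$ and $\pi_3$.

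Choose any map $\eta:\mathbb F_p\to G'$ with $\chi(\eta(c))=c$, and put
$$F_1'=\eta(v)F_1\eta(u)^{-1},\qquad F_2'=\eta(u)F_2\eta(w)^{-1},\qquad F_3'=\eta(w)F_3\eta(v)^{-1}.$$
Each $F_j'$ takes values in $\ker\chi$, which has order $p^{i-1}$. By the two facts, it has $j$-degree at most $d+2(p-1)d\le2pd$. Moreover,
$$F_1'F_2'F_3'=\eta(v)\,F_1F_2F_3\,\eta(v)^{-1}.$$
By induction, the left side equals $1$ at $x$. Hence so does $F_1F_2F_3$. ∎

**Nonlinearity of $R_G$:** Suppose that maps $\varphi_j$ define $R_G$ as in Definition 3. Comparing the tuples $(g,h,(gh)^{-1})$ and $(gh,1,(gh)^{-1})$ gives
$$\varphi_1(g)+\varphi_2(h)=\varphi_1(gh)+\varphi_2(1).$$
Put $\theta(g)=\varphi_1(g)-\varphi_1(1)$. The case $g=1$ gives $\varphi_2(h)-\varphi_2(1)=\theta(h)$, and therefore $\theta(gh)=\theta(g)+\theta(h)$. If $\theta(g)=0$, then $(g,1,1)\in R_G$, so $g=1$. Thus, $G$ embeds in an abelian group and is abelian. ∎

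### 5.6 Proof of Theorem 4

**Proof that $R_{\rm hex}$ is cube-closed:** Let $c$ be a cube whose seven values $c(u)$ with $u\ne\mathbf 1$ lie in $R_{\rm hex}$. Each has parameters $(a,b,z)$.

The parameter $a$ occurs in coordinates 1 and 3, so it is unchanged along edges in directions 1 and 3 among these seven vertices. Each face with fixed $u_2$ remains connected after removing $\mathbf 1$. Thus, $a=a(u_2)$. Similarly, $b=b(u_1)$ and $z=z(u_3)$. Reading each coordinate of $c(\mathbf 1)$ from the corresponding neighbor shows that $c(\mathbf 1)$ has parameters $(a(1),b(1),z(1))$.

All four pairs $(a(u_2),b(u_1))$ occur on the face $u_3=0$, so they belong to $H$. A hexagon has no cycle of length four. Hence $a(0)=a(1)$ or $b(0)=b(1)$. Accordingly, $c(\mathbf 1)$ equals $c(1,0,1)$ or $c(0,1,1)$ and belongs to $R_{\rm hex}$. Theorem 1 now gives the OBDD algorithm.

For Table 1, we also note that $R_{\rm hex}$ is not linear. Give the six edges of $H$ alternating signs, and multiply each sign by $(-1)^z$. The signed sum of $e(d)$ over all twelve parameter triples is zero. The vector of the excluded tuple therefore lies in $L_{R_{\rm hex}}$.

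**The reduction for TTs:** We use the following theorem of Graham and Spencer (1971). Let $p\equiv3\pmod4$ be prime, and write $\tau\to\tau'$ if $\tau-\tau'$ is a nonzero square in $\mathbb F_p$. If $p>s^22^{2s-2}$, then for every $S\subseteq\mathbb F_p$ with $|S|\le s$, some $\tau$ satisfies $\tau\to\tau'$ for all $\tau'\in S$.

We denote the least such $\tau$ by $\mathrm{dom}(S)$ and set $\mathrm{dom}(\mathbb F_p)=0$. Because $-1$ is not a square, $\tau\to\tau'$ and $\tau'\to\tau$ never both hold.

Given $\Phi$ with $M$ clauses, let $s\ge2$ be least such that $m=s^2(s+1)\ge3M$. Let $p$ be the least prime with $p\equiv3\pmod4$ and $p>s^24^s$. The prime number theorem for arithmetic progressions gives $p=2^{O(s)}$, so $p$ can be found in time $2^{O(s)}$.

Cut the clause-wise order of a block $w\in\{0,1\}^m$ into $s$ consecutive *segments* of $s(s+1)$ bits. Read each segment as $s+1$ integers of $s$ bits, and regard them as the coefficients of a polynomial of degree at most $s$ over $\mathbb F_p$. Distinct segments give distinct polynomials. Let $\alpha_\tau(w)\in\mathbb F_p^s$ list the values of these $s$ polynomials at $\tau$. Define $\beta_\tau(w)$ in the same way from the variable-wise order. Both are linear functions of the bits of $w$.

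Our variables form four blocks $w^0,w^1,w^2,w^3$. Put
$$S=\{\tau:\alpha_\tau(w^0)=\alpha_\tau(w^1)\},\qquad T=\{\tau:\beta_\tau(w^2)=\beta_\tau(w^3)\}.$$
If $w^0=w^1$, then $S=\mathbb F_p$. Otherwise, $S$ consists of roots of a nonzero polynomial of degree at most $s$, so $|S|\le s$. The same holds for $T$ with $w^2$ and $w^3$. Define
$$a=\begin{cases}0&\text{if }T=\mathbb F_p,\\1&\text{if }T\ne\mathbb F_p\text{ and }\mathrm{dom}(T)\in S,\\2&\text{otherwise,}\end{cases}\qquad
b=\begin{cases}0&\text{if }S=\mathbb F_p,\\1&\text{if }S\ne\mathbb F_p\text{ and }\mathrm{dom}(S)\in T,\\2&\text{otherwise.}\end{cases}$$
Let $z=0$ if $\mathrm{Cl}(w^0)=1$, $w^1=w^2$, and $\mathrm{Con}(w^3)=1$, and let $z=1$ otherwise. The three inputs are
$$f_1=(a,z),\qquad f_2=(b,z),\qquad f_3=(a,b).$$

**Lemma 6.** Every assignment has $(a,b)\in H$. A counterexample to $\mathrm{VA}_{R_{\rm hex}}$ exists if and only if $\Phi$ is satisfiable.

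*Proof.* If $a=0$, then $T=\mathbb F_p$ and hence $b\ne2$. Symmetrically, $b=0$ implies $a\ne2$. Suppose that $a=b=1$. Then $|S|,|T|\le s$. From $\mathrm{dom}(T)\in S$ we obtain $\mathrm{dom}(S)\to\mathrm{dom}(T)$, and from $\mathrm{dom}(S)\in T$ we obtain the reverse. This is impossible, so $a+b\ne2$.

Thus, the counterexamples are exactly the assignments with $a=b=z=0$. This condition says that all four blocks are equal and satisfy both $\mathrm{Cl}$ and $\mathrm{Con}$. ∎

**Lemma 7.** TTs with $0/1$ cores for $f_1,f_2,f_3$ can be constructed in time $2^{O(s^2)}$.

*Proof.* While reading $w^0$ and $w^1$ together clause-wise, an OBDD can compute $S$. It stores the two current segments and the set of points at which all earlier pairs of polynomials agree. This set is either $\mathbb F_p$ or has at most $s$ elements. Hence $2^{O(s^2)}$ states suffice. Likewise, $T$ can be computed while reading $w^2$ and $w^3$ together variable-wise.

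For $f_3$, we perform these two computations in succession and retain both sets. This gives OBDDs of width $2^{O(s^2)}$.

For $f_1$, we first read $w^0$ clause-wise and then read $w^1,w^2,w^3$ together variable-wise. This order allows us to compute $T$ and $z$. For one fixed $\tau\in\mathbb F_p$, we can also decide whether $\tau\in S$. Indeed, $\alpha_\tau(w^0)-\alpha_\tau(w^1)$ is linear in the bits, so it can be accumulated in any order with $p^s$ states. Therefore, every summand of
$$[f_1=d]=\sum_{\tau\in\mathbb F_p}[\,\mathrm{dom}(T)=\tau\text{ and }f_1=d\,]$$
has an OBDD of width $2^{O(s^2)}$ in this order. Adding these $p$ diagrams gives a TT of size $2^{O(s^2)}$ with $0/1$ cores.

For $f_2$, we read $w^0,w^1,w^2$ together clause-wise and then $w^3$ variable-wise. We compute $S$, $z$, and $\beta_\tau(w^2)-\beta_\tau(w^3)$, and sum over the possible values $\tau$ of $\mathrm{dom}(S)$. All states and transitions can be listed in time $2^{O(s^2)}$. ∎

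The resulting instance has size $N=2^{O(s^2)}$, and $s^3=O(M)$. An algorithm running in time $N^{o(\sqrt{\log N})}$ would therefore decide $\Phi$ in time $2^{o(s^3)}=2^{o(M)}$, contradicting ETH. ∎

## 6 Discussion

Theorem 4 is consistent with the results of Onaka et al. (2025), whose binary operations assume a common order. It does not rely on negative weights. The hard instances use only the ability of a TT to sum over a choice that is checked later. By Proposition 1, no query $\mathrm{VA}_R$ with one or two orders reveals this difference.

In the deterministic cases, our algorithms also find the least counterexample. Because OBDDs and TTs support conditioning, branching on the variables enumerates all counterexamples with polynomial delay. However, the exponents grow quickly with $k$ and $|G|$, so the algorithms are not intended for practical use as they stand.

We have not classified all relations for TTs. The smallest group not covered by Theorem 3 is the symmetric group $S_3$. Our induction works modulo a single prime and does not apply to it. We also do not know whether $\mathrm{VA}_{R_{\rm hex}}$ is coNP-complete on TTs.

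## 7 Conclusion

We classified the validity of every fixed finite relation among functions given as OBDDs with arbitrary orders, or as d-DNNFs. Cube closure determines the boundary for OBDDs, and linearity determines it for d-DNNFs. Under ETH, tensor trains answer strictly more of these queries in polytime than d-DNNFs and strictly fewer than OBDDs. Determining their exact boundary for three or more orders remains open.

## Appendix: Remaining Proofs

### A.1 The Algorithm in Theorem 2

Let $R$ be linear. By Lemma 1, we may take $Q$ to be a product of cyclic groups of prime-power order. We test the equation in each factor separately, so assume that $Q=\mathbb Z_{p^e}$.

In the d-DNNF for $[f_j=d]$, replace $\vee$, $\wedge$, and $\neg x_i$ by $+$, $\times$, and $1-x_i$. The resulting polynomial $P_{j,d}$ is multilinear by decomposability. It agrees with $[f_j=d]$ on Boolean inputs by determinism. For a Boolean $f_j$, the circuit for $f_j$ alone suffices, since $P_{j,0}=1-P_{j,1}$. Put
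$$P=\sum_{j,d}\varphi_j(d)P_{j,d}\pmod{p^e}.$$
By Möbius inversion, $P$ vanishes on all Boolean inputs if and only if all its coefficients are zero.

Choose a monic polynomial $\psi$ of degree $O(\log n)$ that is irreducible modulo $p$ and satisfies $p^{\deg\psi}\ge2n$. Exhaustive search finds one in polytime. Evaluate $P$ at a uniformly random point over the ring $\mathbb Z_{p^e}[y]/(\psi)$, and accept if the result is zero.

If $P=0$, we always accept. Otherwise, write $P=p^iP'$, where $i<e$ and $P'$ is nonzero modulo $p$. Modulo $p$, the random point is uniform over a field with at least $2n$ elements. By the Schwartz–Zippel lemma, $P'$ is nonzero there with probability at least $1/2$. In that event, some coefficient of its value is not divisible by $p$, so the value of $P$ is nonzero. Thus, $\mathrm{VA}_R$ is in coRP. ∎

### A.2 Proof of Proposition 1

Linear relations are cube-closed, so only the converse needs proof. Every unary relation is linear.

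**Two inputs:** Regard $R$ as a bipartite graph. Cube closure says that the endpoints of every path of length three are adjacent. Hence every connected component is complete bipartite or an isolated vertex. Number the components by distinct integers. Let $\varphi_1(d)$ be the number of the component of $d\in D_1$, and let $\varphi_2(d')$ be the negative of the number of the component of $d'\in D_2$. These maps define $R$.

**Symmetric relations:** Let $Z\subseteq\{0,\dots,k\}$ be the set of weights of the tuples in $R$. Suppose that $\alpha,\beta,\gamma\in Z$ and $0\le\alpha-\beta+\gamma\le k$. Take a tuple $d$ of weight $\beta$. Choose disjoint coordinate sets $J$ and $J'$ such that flipping $J$ changes the weight by $\alpha-\beta$ and flipping $J'$ changes it by $\gamma-\beta$. If the changes have opposite signs, one set uses zeros and the other uses ones. Otherwise, the assumed inequalities provide enough coordinates.

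Define $c(u)$ from $d$ by flipping $J$ if $u_j=1$ for all $j\notin J$, and flipping $J'$ if $u_j=1$ for all $j\in J$. This is a cube, and both flips occur only at $u=\mathbf 1$. Cube closure therefore gives $\alpha-\beta+\gamma\in Z$.

If $|Z|\le1$, then $R$ is defined by one equation over $\mathbb Z$. Otherwise, let $\delta$ be the least difference between distinct elements of $Z$. The set $Z$ is closed under adding or subtracting $\delta$ within $\{0,\dots,k\}$. By the minimality of $\delta$, it is a single residue class modulo $\delta$ within this range. Hence $R$ is linear. ∎
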